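# A Short Proof of the Bellman Principle and the Hamilton–Jacobi–Bellman Equation on Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman principle and the Hamilton–Jacobi–Bellman (HJB) equation of Zhu and Jia for stochastic control on time scales are proved without a chain rule, an Itô formula, or measurable selection. The coefficients are assumed Lipschitz with linear growth in the state and continuous in the control. The costs are assumed continuous with polynomial growth in the state. For continuous coefficients and a $C^{1,2}$ value function, the HJB equation holds if and only if the minimized Hamiltonian satisfies a semicontinuity condition, which is automatic for compact control sets. The original statement contains neither this condition nor the growth condition on the costs, and examples show that neither can be omitted.

## 1. Introduction

Dynamic programming turns a stochastic control problem into an equation for its value function. This is a backward recursion in discrete time and the HJB equation in continuous time. The calculus on time scales [1, 2] covers both cases and their mixtures. Deterministic dynamic programming in this setting was developed in [3–5]. Stochastic dynamic equations were constructed in [6], and an Itô formula for them was given by Hu [7].

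Zhu and Jia [8, Theorems 1 and 2] stated the optimality principle and the HJB equation for stochastic systems on a general time scale. These two theorems are our subject, and we know of no other proof of them. In [8], a derivative along trajectories is introduced, a chain rule is proved for it, Hu's formula is rewritten in terms of it, and the result is applied to the value function. The argument for the optimality principle takes for granted a conditioning identity and an exchange of infimum and expectation. The former is delicate even in continuous time [9].

Our proof has two steps. First, with finitely many decision times and control values, the optimality principle is backward induction, and a monotone limit gives the general case. Second, the HJB equation is one step of this principle at a scattered point. At a dense point it follows by replacing the value function with a quadratic polynomial, whose expectation is given by the Itô isometry. The gaps of the time scale play no part in that computation, so the derivative, the chain rule, and both Itô formulas of [8] become unnecessary.

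The first step adapts Krylov's method of step strategies [10, Chapter 3]; see also [11, 12]. The second uses the moment method of Kolmogorov [13]. Taylor expansion also underlies [7], where it is summed over partitions; we need it on one interval only. Our contribution is the resulting proof on time scales, the exact condition for the HJB equation, and the examples.

Read literally, the HJB theorem of [8] is false, so some hypotheses must be added. We assume polynomial growth of the costs in the state, and continuity of the coefficients in the control and, for the HJB equation, in time. Under these assumptions we identify a semicontinuity condition that is necessary and sufficient. The time scale, the filtration, and the control set are arbitrary.

Section 2 fixes notation, Section 3 contains the proofs, and Section 4 shows what fails without the added hypotheses.

## 2. Preliminaries

Let $\mathbb T\subset[0,T]$ be closed and contain $0$ and $T>0$. As in [2], $\sigma$ and $\rho$ are the forward and backward jump operators, $\mu(t)=\sigma(t)-t$, and $[t,s]_{\mathbb T}=[t,s]\cap\mathbb T$. We call $t\in[0,\rho(T)]_{\mathbb T}$ *scattered* if $\sigma(t)>t$ and *dense* otherwise. For scattered $t$, the interval $(t,\sigma(t))$ is a *gap*.

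The $\Delta$-derivative $f^\Delta(t)$ is $(f(\sigma(t))-f(t))/\mu(t)$ at a scattered point and the limit of difference quotients at a dense point. If it is continuous, then $f(s)-f(t)=\int_t^sf^\Delta\Delta\tau$. We write $V\in C^{1,2}$ when $V$, $V^\Delta$, $V_x$, and $V_{xx}$ are continuous in $(t,x)$.

Let $W$ be a Brownian motion with respect to a filtration $\{\mathcal F_\tau\}_{0\le\tau\le T}$ satisfying the usual conditions. With $\lfloor\tau\rfloor=\max[0,\tau]_{\mathbb T}$, the integrals of [6, 8] are

$$
\int_t^sf\,\Delta\tau=\int_t^sf(\lfloor\tau\rfloor)\,d\tau,\qquad
\int_t^sg\,\Delta W=\int_t^sg(\lfloor\tau\rfloor)\,dW(\tau).
$$

They are thus ordinary Lebesgue and Itô integrals. Besides the Itô isometry, we use two textbook facts. First, for $\ell\ge2$, the Hölder and Burkholder–Davis–Gundy inequalities give

$$
\mathbb E\sup_{t\le\theta\le s}\Big|\int_t^\theta f\Delta\tau+\int_t^\theta g\,\Delta W\Big|^\ell
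\le C(s-t)^{\ell/2-1}\,\mathbb E\int_t^s(|f|^\ell+|g|^\ell)\Delta\tau. \tag{1}
$$

Second, every bounded measurable adapted process on a real interval is an $L^2(d\tau\otimes\mathbb P)$-limit of adapted step processes with deterministic jump times [14, Lemma 3.2.4].

## 3. Problem Statement and Main Results

Let $U\subset\mathbb R^m$ be nonempty. Consider the system in $\mathbb R^n$

$$
\Delta X(\tau)=a(\tau,X(\tau),u(\tau))\Delta\tau+b(\tau,X(\tau),u(\tau))\Delta W(\tau),\qquad X(t)=\xi, \tag{2}
$$

with running cost $r$ and terminal cost $h$. We make the following assumptions.

**(H1)** The functions $a(t,x,v)$ and $b(t,x,v)$ are Borel and continuous in $v$. They are Lipschitz with linear growth in $x$, uniformly in $(t,v)$.

**(H2)** The functions $r$ and $h$ are continuous, and for some $K$ and $k\ge4$,

$$|r(t,x,v)-r(t,0,v)|+|h(x)|\le K(1+|x|^k).$$

No growth in $v$ is prescribed for $r$, so costs such as $|x|^2+|v|^2$ are included.

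The class $\mathcal U[t,T]$ consists of the measurable adapted $U$-valued processes with $\mathbb E\int_t^T|r(\tau,0,u)|\Delta\tau<\infty$. By (H2) and (4) below, this says exactly that the expected cost converges absolutely. Initial values $\xi$ are $\mathcal F_t$-measurable with finite moments of all orders. Writing $X=X^{t,\xi,u}$ for the solution of (2), put

$$
B_{t,s}(\xi,u,f)=\mathbb E\Big[\int_t^sr(\tau,X,u)\Delta\tau+f(X(s))\Big],\qquad
V(t,x)=\inf_{u\in\mathcal U[t,T]}B_{t,T}(x,u,h). \tag{3}
$$

We measure the distance between control values by

$$D(\tau,v,v')=\min(1,|v-v'|)+|r(\tau,0,v)-r(\tau,0,v')|.$$

**Lemma 1.** *Assume (H1) and (H2). Equation (2) has a unique solution, and for $\ell\ge2$, uniformly in $u$,*

$$
\mathbb E\sup_{\tau\in[t,s]_{\mathbb T}}|X(\tau)-\xi|^\ell\le C_\ell(1+\mathbb E|\xi|^\ell)(s-t)^{\ell/2}. \tag{4}
$$

*Let $f$ be continuous with polynomial growth. If $\xi_j\to\xi$ in every $L^\ell$ and $\mathbb E\int_t^sD(\tau,u_j,u)\Delta\tau\to0$, then $B_{t,s}(\xi_j,u_j,f)\to B_{t,s}(\xi,u,f)$.*

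*Proof.* Since $\lfloor\tau\rfloor\le\tau$, Picard iteration and Gronwall's inequality, based on (1), apply as on the real line. They give existence, uniqueness, (4), and, for $X_j=X^{t,\xi_j,u_j}$,

$$
\mathbb E\sup|X_j-X|^\ell\le C\,\mathbb E|\xi_j-\xi|^\ell+C\,\mathbb E\int_t^s|(a,b)(\tau,X,u_j)-(a,b)(\tau,X,u)|^\ell\Delta\tau .
$$

The right side tends to zero by dominated convergence. Hence $f(X_j(s))$ and $r(\tau,X_j,u_j)-r(\tau,0,u_j)$ converge in measure. They are bounded in $L^2$, so they converge in $L^1$. The remaining term $r(\tau,0,u_j)$ converges in $L^1$ by assumption. □

Fix $t\le s$ in $\mathbb T$. Let $Q$ be the countable set consisting of $t,s,T$, the rational points of $[t,T]_{\mathbb T}$, and the endpoints of the gaps in $[t,T]$. Choose finite sets $Q_N\uparrow Q$ containing $t,s,T$. Let $U_N=\{v_1,\dots,v_N\}$, where $(v_i)$ is dense in $U$. An *$N$-control* is a $U_N$-valued control that changes its value only at times in $Q_N$.

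**Lemma 2.** *Assume (H1) and (H2). For $\alpha\in\{t,s\}$, the infimum of $B_{\alpha,T}(x,u,h)$ over $N$-controls decreases to $V(\alpha,x)$.*

*Proof.* By Lemma 1, it suffices to approximate any control $u$ by such controls in the distance $\mathbb E\int D\,\Delta\tau$. Replace $u(\tau)$ by the first $D$-nearest point of $U_N$. The pointwise error decreases to zero and is integrable for $N=1$. We may therefore assume that $u$ takes values in some $U_N$, on which $D$ is bounded.

Approximate the index of $u(\lfloor\tau\rfloor)$ by an adapted step process and round it to $\{1,\dots,N\}$. This gives a $U_N$-valued step process that differs from $u(\lfloor\cdot\rfloor)$ on a set of arbitrarily small measure. Move its jump times slightly to the right to make them rational. If one of them lies in a gap $(\theta,\sigma(\theta))$, reset the process to $u(\theta)$ on $[\theta,\sigma(\theta))$. This preserves adaptedness and does not increase the error. All jump times now lie in $Q$, hence in some $Q_{N'}$ with $N'\ge N$. □

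**Theorem 1** (optimality principle). *Assume (H1) and (H2). For $t\le s$ in $\mathbb T$ and $x\in\mathbb R^n$, the following identity holds in $[-\infty,\infty)$:*

$$
V(t,x)=\inf_{u\in\mathcal U[t,T]}\mathbb E\Big[\int_t^sr(\tau,X,u)\Delta\tau+V(s,X(s))\Big],\qquad X=X^{t,x,u}. \tag{5}
$$

*Proof.* Write $Q_N=\{t_0<\dots<t_M\}$. Define $V_N(T,\cdot)=h$ and

$$
V_N(t_i,y)=\min_{v\in U_N}F_i(y,v),\qquad F_i(y,v)=B_{t_i,t_{i+1}}\big(y,v,V_N(t_{i+1},\cdot)\big).
$$

By Lemma 1 and induction, these functions are continuous with polynomial growth in $y$. If $u$ is an $N$-control on $[t_i,t_{i+1})$, then

$$
B_{t_i,t_{i+1}}\big(\xi,u,V_N(t_{i+1},\cdot)\big)=\mathbb E\,F_i(\xi,u(t_i))\ge\mathbb E\,V_N(t_i,\xi). \tag{6}
$$

To check the equality, first let $\xi$ take finitely many values. On the event $\{\xi=y,\ u(t_i)=v\}\in\mathcal F_{t_i}$, uniqueness shows that the state equals $X^{t_i,y,v}$. This process is built from the increments of $W$ after $t_i$, so it is independent of $\mathcal F_{t_i}$. Summing over these events gives the equality, and Lemma 1 extends it to every $\xi$.

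The inequality in (6) is an equality under the *feedback rule* that takes $u(t_i)$ to be the first minimizer of $F_i(X(t_i),\cdot)$ in $U_N$. Summing (6) along a trajectory shows that $V_N(t_i,y)$ is the least cost of an $N$-control from $(t_i,y)$. By Lemma 2, $V_N\downarrow V$ at times $t$ and $s$. In particular, $V(s,\cdot)$ is Borel and bounded above by a polynomial.

Now use any control $u$ before time $s$ and the feedback rule from $s$ on. Summing (6) and applying monotone convergence gives

$$
V(t,x)\le B_{t,s}(x,u,V_N(s,\cdot))\ \downarrow\ B_{t,s}(x,u,V(s,\cdot)).
$$

Conversely, the control $u_N$ that uses the feedback rule from time $t$ satisfies

$$
V_N(t,x)=B_{t,s}(x,u_N,V_N(s,\cdot))\ge\inf_uB_{t,s}(x,u,V(s,\cdot)).
$$

Letting $N\to\infty$ proves (5). □

*Remark 1.* The proof shows that $V$ and (5) are unchanged for any smaller class of controls containing the feedback controls $u_N$. One such class consists of the controls adapted to the increments of $W$ after $t$.

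We turn to the HJB equation. Put

$$H(t,x,v,p,P)=r(t,x,v)+p^\top a(t,x,v)+\tfrac12\,b(t,x,v)^\top P\,b(t,x,v).$$

At a scattered point, with $\zeta=W(\sigma(t))-W(t)$ and $a,b,r$ evaluated at $(t,x,v)$, the equation is

$$
V^\Delta(t,x)+\inf_{v\in U}\Big\{r+\frac{\mathbb E\,V(\sigma(t),x+a\mu(t)+b\zeta)-V(\sigma(t),x)}{\mu(t)}\Big\}=0. \tag{7}
$$

At a dense point it is

$$
V^\Delta(t,x)+\inf_{v\in U}H\big(t,x,v,V_x(t,x),V_{xx}(t,x)\big)=0. \tag{8}
$$

These are the two cases of equation (32) in [8]. At a scattered point, the derivative used there is a difference quotient along the trajectory. The first-order terms therefore add up to the fraction in (7), and an indicator removes the second-order term. At a dense point, that derivative is the gradient and the noise term is absent.

**Theorem 2** (HJB equation). *Assume (H1) and (H2), let $a$ and $b$ be continuous, and suppose $V\in C^{1,2}$. Then $V(T,\cdot)=h$, and (7) holds for all scattered $t$ and all $x$. Equation (8) holds for all dense $t$ and all $x$ if and only if the following condition holds.*

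**(H3)** *For every dense $t$ and every $x$, the function*

$$G(\tau,y)=\inf_{v\in U}H\big(\tau,y,v,V_x(t,x),V_{xx}(t,x)\big)$$

*is lower semicontinuous at $(t,x)$.*

*Proof.* The terminal condition is immediate from (3). By (H2) and (4), $|V(\tau,y)-V(\tau,0)|\le C(1+|y|^k)$. Since $V(\cdot,0)$ is continuous, $|V(\tau,y)|\le C(1+|y|^k)$.

*Scattered points.* Take $s=\sigma(t)$ in (5). Then $X(s)=x+a\mu(t)+b\zeta$, and $u(t)$ is independent of $\zeta$. The expectation in (5) is thus an average of its values for constant controls, so the infimum may be taken over $v\in U$. Subtracting $V(\sigma(t),x)$ and dividing by $\mu(t)$ gives (7).

*Expansion at a dense point.* Fix a dense $t$ and a point $x$. Let $q,p,P$ be the values of $V^\Delta,V_x,V_{xx}$ at $(t,x)$, and abbreviate $H(\tau,y,v,p,P)$ to $H(\tau,y,v)$. Let $\alpha<\beta$ in $\mathbb T$ tend to $t$, let $y\to x$, and put $\delta=\beta-\alpha$. We claim that

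$$
\inf_u\frac1\delta\,\mathbb E\int_\alpha^\beta H(\tau,X,u)\Delta\tau\longrightarrow-q,\qquad X=X^{\alpha,y,u}. \tag{9}
$$

Given $\varepsilon>0$, for $\alpha,\beta$ near $t$, $y$ near $x$, and all $z$, we have

$$
\big|V(\beta,y+z)-V(\alpha,y)-q\delta-V_x(\alpha,y)^\top z-\tfrac12z^\top Pz\big|\le\varepsilon(\delta+|z|^2)+C_\varepsilon|z|^k. \tag{10}
$$

For small $z$, this follows from $V(\beta,y+z)-V(\alpha,y+z)=\int_\alpha^\beta V^\Delta(\tau,y+z)\Delta\tau$ and Taylor's formula for $V(\alpha,\cdot)$. For the remaining $z$, it follows from the growth bound.

Substitute $z=Z=X(\beta)-y$. By (4), $\mathbb E|Z|^2=O(\delta)$ and $\mathbb E|Z|^k=O(\delta^2)$, so the left side of (10) has expectation $o(\delta)$. In $Z=\int_\alpha^\beta a\,\Delta\tau+\int_\alpha^\beta b\,\Delta W$, the first term is $O(\delta)$ in $L^2$. The second has mean zero and is $O(\delta^{1/2})$ in $L^2$. The Itô isometry and $V_x(\alpha,y)\to p$ now give

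$$
\mathbb E\,V(\beta,X(\beta))-V(\alpha,y)=q\delta+\mathbb E\int_\alpha^\beta\big(p^\top a+\tfrac12b^\top Pb\big)\Delta\tau+o(\delta).
$$

All these estimates are uniform in $u$. Inserting the last one into (5) proves (9).

*Sufficiency of (H3).* In (9) take $y=x$, with $\alpha=t$ if $t<T$ and $\beta=T$ if $t=T$. For a fixed $v$, continuity and polynomial growth give

$$H(\tau,x+z,v)\le H(t,x,v)+\varepsilon+C_\varepsilon|z|^k$$

for $\tau$ near $t$ and all $z$. Using the constant control $v$ in (9), together with (4), we obtain $-q\le H(t,x,v)$. Hence $-q\le G(t,x)$.

In the other direction, for $\tau$ near $t$ and all $z$ and $v$,

$$H(\tau,x+z,v)\ge G(t,x)-\varepsilon-C_\varepsilon|z|^k .$$

For small $z$ this is (H3). It extends to all $z$ because $|H(\tau,x+z,v)-H(\tau,x,v)|\le C(1+|z|^k)$ uniformly in $v$. Now (9) and (4) give $-q\ge G(t,x)$, which proves (8).

*Necessity of (H3).* Suppose (8) holds at all dense points, and let $(\tau,y)\to(t,x)$. Along scattered $\tau$ we have $\sigma(\tau)\to t$, and (9) with $\alpha=\tau$, $\beta=\sigma(\tau)$ says that $G(\tau,y)\to-q$. Along dense $\tau$, equation (8) and (H1) give

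$$G(\tau,y)=-V^\Delta(\tau,y)+O\big(|V_x(\tau,y)-p|+|V_{xx}(\tau,y)-P|\big)\to-q.$$

Since $G(t,x)=-q$, the function $G$ is continuous at $(t,x)$. □

*Remark 2.* In the setting of Theorem 2, condition (H3) holds if $U$ is compact, or if $U$ is closed and $\min_\tau r(\tau,0,v)\to\infty$ as $|v|\to\infty$. In both cases the infimum defining $G$ can locally be restricted to a fixed compact set. It also holds if $a,b,r$ are continuous in $(t,x)$ uniformly in $v$.

*Remark 3.* If $a$ and $b$ are continuous in $t$, both theorems remain true with mere Borel dependence on $v$. Add to $|v-v'|$ the distance between $(a,b)(\cdot,\cdot,v)$ and $(a,b)(\cdot,\cdot,v')$ in a metric for locally uniform convergence. The new metric on $U$ is separable, has the same Borel sets, and makes $a,b,r$ continuous. The proofs use nothing else about $U$.

## 4. Examples

These examples are not needed for the proofs. Each has $n=1$ and satisfies the hypotheses printed in [8].

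**Example 1** (semicontinuity and continuity in time). Take $\mathbb T=[0,1]$, $U=[0,\infty)$, $a=b=h=0$, and $r=e^{-tv}$. A constant control $v>0$ costs at most $1/v$, so $V\equiv0$. At $t=0$, however, the left side of (8) equals $1$. Only (H3) fails. Difficulties of this kind with unbounded controls are familiar in continuous time [15].

Continuity in time cannot be omitted either. Let $U$ be a single point, $b=r=0$, $h(x)=x$, and $a=-\mathbf 1_{\{t=0\}}$. Then $V(t,x)=x$ and (H3) holds, but the left side of (8) equals $-1$ at $t=0$.

**Example 2** (growth and the HJB equation). Let $U$ be a single point, $a=0$, and $\mathbb T=\{0\}\cup\{1=t_1>t_2>\cdots\}$. Put

$$
\mu_j=t_j-t_{j+1},\qquad\zeta_j=W(t_j)-W(t_{j+1}),\qquad c_j=\frac{\mu_j}{\mathbb E(\zeta_j/j-1)_+^3}.
$$

Since $c_j$ has a finite limit as $t_{j+1}\to0$, we can choose $t_{j+1}\le t_j/2$ recursively so that $c_jt_{j+1}\le t_j$. Set $b(t_{j+1},x)=1-x/j$, $b(0,x)=b(1,x)=1$, and $g_j(x)=c_j(x/j-1)_+^3$.

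One step from $(t_{j+1},x)$ leads to a state $x'$ with $x'/j-1=(1-x/j)(\zeta_j/j-1)$. Therefore

$$
\mathbb E\,g_j(x')=\mu_j(1-x/j)_+^3+e_jg_j(x), \tag{11}
$$

where the numbers $e_j=\mathbb E(1-\zeta_j/j)_+^3$ are bounded. Define

$$
h=g_1,\qquad r(t_{j+1},x)=\frac{g_{j+1}(x)-\mathbb E\,g_j(x')}{\mu_j},\qquad r(0,x)=r(1,x)=-1.
$$

For $x\le j$ we have $r(t_{j+1},x)=-(1-x/j)^3$, so $r$ is continuous. Induction gives $V(t_j,\cdot)=g_j$.

Now start from $(0,x)$. For $j\ge x$ we have $g_j(y)\le c_j|y-x|^3$, so (11) and (4) yield

$$\mathbb E\,g_j(X(t_j))\le C_x(\mu_j+c_jt_{j+1}^{3/2})\le 2C_xt_j.$$

This bound is summable. The expected cost thus converges absolutely and telescopes to $V(0,x)=\lim_j\mathbb E\,g_j(X(t_j))=0$. Hence $V\in C^{1,2}$ and $V$ vanishes near each point $(0,x)$, yet the left side of (8) equals $-1$ there. Only the growth condition in (H2) fails.

**Example 3** (growth and the optimality principle). Let $\mathbb T=\{0,1,2\}$, $a=r=0$, $h(x)=e^{x^4}$, and $b(t,x,v)=|v-(\cos x,\sin x)|$. Let $U$ be the open unit disc together with a nonmeasurable subset $S$ of its boundary; this set is convex. Then $V(1,x)<\infty$ exactly when $(\cos x,\sin x)\in S$, so $V(1,\cdot)$ is not Lebesgue measurable. Without a condition such as (H2), even the integrand in (5) may fail to be a measurable function of the state.
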